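\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[parfill]{parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\textsc{An Integral Test for Equilibria with Both Finite and Infinite Payoffs in a Dynkin Game with Private Information}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Dynkin game of Gaitsgori and Groenewald, in which the players privately observe independent Brownian motions and the first to stop is paid a function $f$ of his position. For two players and rewards of linear growth, they proved that no Nash equilibrium gives one player an infinite expected payoff and the other a finite one. We determine how far this result extends. For rewards of power-like growth that satisfy a mild regularity condition, such an equilibrium exists if, and only if,
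\[
\int^\infty \Big|\frac{yf'(y)}{f(y)}-1\Big|\,\frac{dy}{y\sqrt{\log\log y}}=\infty
\qquad\text{or}\qquad \lim_{y\to\infty}\frac{f(-y)}{f(y)}=0 .
\]
In particular, their conclusion holds for the rewards $y\exp(\pm(\log\log|y|)^p)$ when $0<p<1/2$, and fails when $p\ge 1/2$. For $n$ players with a common starting point and reward $\operatorname{sgn}(y)|y|^\gamma$, $\gamma>0$, every nonempty set of players is the set of those with infinite payoff in some equilibrium, with one exception: a single player when $\gamma=1$.
\end{abstract}

\section{Introduction}

In a game of stopping, as introduced by Dynkin \cite{Dyn}, each of several players may end the game at a time of his choice, and the payoffs depend on who does so and on the state of a random process at that moment. In the classical theory all players see the same process. Zero-sum games in which they have different information are studied by De Angelis, Ekstr\"om \& Glover \cite{DEG}, De Angelis, Merkulov \& Palczewski \cite{DMP}, and Gensbittel \& Gr\"un \cite{GeGr}. Nonzero-sum models in which each player sees only his own state include the contests of Seel \& Strack \cite{SS}, the preemption games of Hopenhayn \& Squintani \cite{HS}, and the investment race of Gorno \& Iachan \cite{GI}.

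Gaitsgori \& Groenewald \cite{GG} consider a game of the last kind with no discounting and no horizon. Two players observe independent Brownian motions, and the first to stop receives a function $f(\cdot)$ of his position. Expected payoffs can be infinite, and the main theorem of \cite{GG} sorts the equilibria according to which of them are. Equilibria with two infinite payoffs exist whenever $f(\cdot)$ grows at least like a positive power, and this extends to $n$ players. On the other hand, Part II of \cite[Theorem 3.1]{GG} says that the two payoffs are finite or infinite together. That statement is proved only for two players, and only when
\begin{equation}\label{GGcond}
\liminf_{y\to\infty} f(y)/y>0 \qquad\text{and}\qquad f(y)\le ky+b \ \text{ on } \mathbb{R}, \text{ for some } k>0,\ b\in\mathbb{R}.
\end{equation}
Its proof uses a theorem of Novikov \cite{Nov} on the mean of a stopped martingale, and is therefore tied to linear growth. We know of no later extension, and of no earlier example of an equilibrium of this game with both finite and infinite payoffs.

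We show that the statement extends beyond linear growth, but only to a narrow window, whose edges we locate exactly within a class of regular rewards. The deciding quantity is
\begin{equation}\label{test}
I(f):=\int^\infty \frac{|\alpha(y)-1|}{y\sqrt{\log\log y}}\,dy,
\qquad\text{where}\quad \alpha(y):=\frac{yf'(y)}{f(y)}
\end{equation}
is the elasticity of the reward. If losses are not negligible compared with gains, then two players have an equilibrium with exactly one infinite payoff precisely when $I(f)=\infty$. So there is none for $y(\log\log|y|)^{100}$, while there is one for $y\log|y|$, for $y/\log|y|$, and for every odd power reward other than the linear one. If losses are negligible, there always is one. With three or more players, finite and infinite payoffs can coexist even for $f(y)=y$. What remains true for every $n$ is that, inside the window, a player is never the \emph{only} one with an infinite payoff.

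To construct the equilibria, we first design the discount function that the players with finite payoffs are to face. It is built from a mixture of exponential martingales, as in Robbins \& Siegmund \cite{RS}, and the best response is verified by the method of Beibel \& Lerche \cite{BL}. The remaining players then produce this discount function by solving an inverse first-passage problem (Anulova \cite{Anu}). That device is used in \cite{GG} to make an opponent stop at once. Here it must keep the opponents waiting, and we also need to know where the solution stops. We obtain this from a representation due to Ekstr\"om \& Janson \cite{EJ}.

Section \ref{model} describes the model. Section \ref{results} states the main theorem and outlines its proof, which is given in Section \ref{proofs}. Section \ref{ram} contains examples and the extension to mixed strategies. Three technical lemmas are proved in Section \ref{tech}, and Section \ref{future} lists the cases left open.

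\section{Model}\label{model}

Let $n\ge2$, let $W^{(1)},\dots,W^{(n)}$ be independent standard Brownian motions, and set $X^{(i)}:=x_i+W^{(i)}$. As in \cite{GG}, the set $\mathcal T_i$ of strategies of player $i$ consists of the $[0,\infty]$-valued stopping times $\tau$ of the (augmented) filtration of $W^{(i)}$ for which $\ex[f(X^{(i)}_\tau)]$ is well defined in $[-\infty,\infty]$. The reward is zero on $\{\tau=\infty\}$. Those who stop first receive their rewards, divided by their number in case of a tie, and the others receive nothing. By independence, the expected payoff of player $i$ from $\tau\in\mathcal T_i$ against $(\tau_j)_{j\ne i}$ is
\[
J_i(\tau)=\ex\big[f(X^{(i)}_\tau)\,c_i(\tau)\big],\qquad
c_i(t):=\ex\bigg[\frac{\mathbf 1\{\tau_j\ge t\text{ for all }j\ne i\}}{1+\#\{j\ne i:\tau_j=t\}}\bigg].
\]
We write $V_i:=\sup_{\tau\in\mathcal T_i}J_i(\tau)\in[0,\infty]$.

\begin{definition}
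The vector $(\tau_1,\dots,\tau_n)$ is a Nash equilibrium if $J_i(\tau_i)=V_i$ for all $i$. For $A\subseteq\{1,\dots,n\}$, we call it an $A$-equilibrium if, in addition, $\{i:V_i=\infty\}=A$.
\end{definition}

Of the following assumptions, the first is in force throughout.

\begin{enumerate}[leftmargin=38pt,label=\textbf{(B\arabic*)}]
\item\label{B1} The function $f$ is Borel and bounded above on bounded sets, with $f(y)<0$ for $y<0$ and $f(y)\ge0$ for $y\ge0$.

\item\label{B2} There are $\kappa>0$, a positive $C^1$ function $F$, and a non-increasing function $\eta$ such that, for all large $y$,
\[
\kappa F(y)\le f(y)\le F(y)/\kappa,\qquad f(-y)\le-\kappa F(y),\qquad \Big|\frac{yF'(y)}{F(y)}-1\Big|\le\eta(y),
\]
and $\displaystyle\int^\infty\frac{\eta(y)\,dy}{y\sqrt{\log\log y}}<\infty$.

\item\label{B3} The function $f$ is continuous, $|f|$ is bounded by a polynomial, and $f$ is positive and $C^1$ near $+\infty$. The limits
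\[
\gamma:=\lim_{y\to\infty}\alpha(y)\in(0,\infty),\qquad \Lambda:=\lim_{y\to\infty}\frac{|f(-y)|}{f(y)}\in[0,\infty]
\]
exist. If $\gamma=1$, then $\alpha(y)$ and $(\alpha(y)-1)\log y\,\log\log y$ are eventually monotone.
\end{enumerate}

Condition \eqref{GGcond} implies \ref{B2}, with $F(y)=y$ and $\eta\equiv0$. Assumption \ref{B3} asks for power-like growth and excludes oscillation. Its monotonicity requirements are automatic for functions built from powers, logarithms and exponentials. Note that $\gamma\ne1$ implies $I(f)=\infty$.

\section{Main results}\label{results}

\begin{theorem}\label{main}
Consider the game of Section \ref{model}, started at $(x_1,\dots,x_n)\in\mathbb R^n$.
\begin{enumerate}[label=\Roman*.]
\item If $f(\cdot)$ satisfies \ref{B2}, there is no Nash equilibrium in which exactly one of the $n$ players has an infinite expected payoff.

\item Let $f(\cdot)$ satisfy \ref{B3}. Let $A$ be a nonempty proper subset of $\{1,\dots,n\}$, and suppose that the players outside $A$ have a common starting point. An $A$-equilibrium exists in each of the following cases:
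\begin{enumerate}[label=(\alph*)]
\item $|A|\ge2$;
\item $|A|=1$ and $\gamma\ne1$;
\item $|A|=1$, $\gamma=1$, $I(f)=\infty$, and either $n=2$ or $\alpha(y)<1$ for all large $y$.
\end{enumerate}

\item If $n=2$ and $f(\cdot)$ satisfies \ref{B3} with $\Lambda=0$, there is a $\{1\}$-equilibrium.

\item Let $n=2$ and let $f(\cdot)$ satisfy \ref{B3}. A Nash equilibrium with one finite and one infinite expected payoff exists if, and only if, $I(f)=\infty$ or $\Lambda=0$.
\end{enumerate}
In the equilibria constructed for Parts II and III, the game ends in finite time almost surely.
\end{theorem}

\subsection{Outline and Intuition}

The following heuristic explains the form of \eqref{test}. Take $n=2$, write $t=e^{2\sigma}$, and let $g(\sigma):=f(\sqrt t)\,\pr(\tau_1>t)$. By the law of the iterated logarithm, player 2 can wait until his position is of order $\sqrt{t\log\sigma}$. So his value is finite only if, roughly, $g(\sigma)\lesssim1/\sqrt{\log\sigma}$. Player 1 is stopping a martingale. If he is to keep his losses integrable and $g$ bounded, he can profit only from the nonlinearity of $f(\cdot)$, and this yields about $|\alpha-1|\,g(\sigma)$ per unit of $\sigma$. Integrating gives $I(f)$.

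\underline{For Part I}, we turn these two observations into inequalities, using a Gaussian comparison for the first and Wald's identities for the second.

\underline{For Part II}, we must come close to equality in both. The difficulty is that the players outside $A$ need an \emph{optimal} strategy, so their incentive to wait has to fade, and as it fades they preempt the players in $A$. We therefore alternate between periods in which the incentive fades and long periods in which it is almost constant. The players in $A$ collect their payoffs during the latter.

\underline{For Part III}, player 1 stops independently of his position, in windows of time so far apart that his expected losses are summable. \underline{Part IV} follows from the other three.

\section{Proof of Theorem \ref{main}}\label{proofs}

We write $C$ for finite positive constants that may change from line to line.

\subsection{Proof of I}

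Since $\eta(y)\to0$, we can fix $y_0\ge1$ such that the inequalities of \ref{B2} and $\eta\le1/4$ hold on $[y_0,\infty)$. On $[0,y_0]$, redefine $F$ to be linear with $F(0)=0$, and $\eta$ to equal $\eta(y_0)$. Then $F$ is increasing and
\begin{equation}\label{potter}
a^{1-\eta(y)}F(y)\le F(ay)\le a^{1+\eta(y)}F(y),\qquad a\ge1,\ y>0.
\end{equation}
Put $\eta_k:=\eta(e^k)$ and $t_k:=e^{2k}$ for $k\ge0$. Then $\sum_{k\ge2}\eta_k/\sqrt{\log k}<\infty$, and monotonicity gives $\eta_k=O(\sqrt{\log k}/k)$.

Suppose that $J_1(\tau_1)=\infty$, while $V_j<\infty$ for all $j\ge2$. Set
\[
W:=W^{(1)},\qquad \theta:=\min_{j}\tau_j,\qquad g_k:=F(e^k)\,\pr(\theta>t_k).
\]

\underline{Step 1:} We show that
\begin{equation}\label{gsum}
g_k\to0\qquad\text{and}\qquad\sum_k\eta_kg_k<\infty.
\end{equation}
Suppose that $g_k\ge\eps$ for at least $2N$ indices, and choose among them $N\le k_1<\dots<k_N$. The variables $Z_i:=e^{-k_i}W^{(2)}_{t_{k_i}}$ are standard normal, with correlations at most $1/e$. By Slepian's inequality \cite{Sle}, $\max_iZ_i$ stochastically dominates
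\[
e^{-1/2}\xi_0+(1-1/e)^{1/2}\max_{1\le i\le N}\xi_i,
\]
where the $\xi_i$ are independent and standard normal. Since $2(1-1/e)>1$, we have $\pr(\max_iZ_i\ge\sqrt{\log N})\ge1/2$ for large $N$.

Let player 2 stop at the first $t_{k_i}$ with $Z_i\ge\sqrt{\log N}$, and never if there is none. For large $N$, \eqref{potter} shows that his reward on stopping at $t_k$ is at least
\[
\kappa\big(\tfrac12\sqrt{\log N}\big)^{1-\eta_N}F(e^k)\ge\tfrac\kappa4\sqrt{\log N}\,F(e^k).
\]
As $c_2(t)\ge\pr(\theta>t)$, we obtain $V_2\ge\kappa\eps\sqrt{\log N}/8$ for $N\ge N_0$, where $N_0$ does not depend on $\eps$. Hence $g_k\to0$, and the decreasing rearrangement of $(g_k)$ satisfies $g_k^*\le C/\sqrt{\log k}$ for $k\ge2$. Since $(\eta_k)$ is non-increasing, $\sum\eta_kg_k\le\sum\eta_kg_k^*<\infty$. This proves \eqref{gsum}. In particular, $\theta<\infty$ almost surely.

\underline{Step 2:} We show that $\ex[F(W_\theta^-)]<\infty$. Since $\tau_1\in\mathcal T_1$ and $J_1(\tau_1)=\infty$, we have $\ex[f^-(X^{(1)}_{\tau_1})]<\infty$. Together with $F(w^-)\le C(1+f^-(x_1+w))$, this takes care of the event $\{\theta=\tau_1\}$. For $j\ge2$, independence gives
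\[
\ex\big[F(|W_\theta|);\ \theta=\tau_j<\tau_1\big]=\ex\big[a(\tau_j)Q(\tau_j);\ \tau_j<\infty\big],
\]
where $a(t):=\ex[F(|W_t|);\,\tau_1>t]$ and $Q(t):=\prod_{i\ne1,j}\pr(\tau_i\ge t)$. It suffices to show that $aQ$ is bounded.

Player $j$ may stop at a fixed time $u$ if $X^{(j)}_u\ge\sqrt u$, and never otherwise. Since $c_j(u)\ge\pr(\tau_1>u)Q(u)/n$ and $V_j<\infty$, this gives
\[
F(\sqrt u)\,\pr(\tau_1>u)\,Q(u)\le C
\]
for large $u$, and hence for all $u>0$. By \eqref{potter} we have $F(|w|)\le F(\sqrt t)(1+w^2/t)$, so Wald's second identity yields $a(t)\le2F(\sqrt t)\,\ex[\tau_1\wedge t]/t$. As $Q$ is non-increasing,
\[
a(t)Q(t)\le\frac2t\int_0^tF(\sqrt t)\,\pr(\tau_1>u)\,Q(u)\,du\le\frac Ct\int_0^t\Big(\frac tu\Big)^{5/8}du\le C.
\]

\underline{Step 3:} We deduce that $\ex[F(W_\theta^+)]<\infty$. Let $\chi_k(w):=(w\wedge e^k)\vee(-e^k)$, so that $|\chi_k(w)-w|\le e^{-k}w^2$. In the joint filtration of all players, $W$ is a Brownian motion and $\theta$ is a stopping time. Wald's identities at $\theta\wedge t_k$ therefore give
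\[
\big|\ex[\chi_k(W_\theta)]\big|\le\big|\ex[\chi_k(W_{\theta\wedge t_k})]\big|+2e^k\,\pr(\theta>t_k)\le3e^{-k}\,\ex[\theta\wedge t_k].
\]
Put $\ell_k:=e^{-k}F(e^k)$ and $m_k:=\ell_k|\ex[\chi_k(W_\theta)]|$. From $\ex[\theta\wedge t_k]\le1+\sum_{j<k}t_{j+1}\pr(\theta>t_j)$ and \eqref{potter} we get
\[
m_k\le C\Big(e^{-3k/4}+\sum_{j<k}e^{-3(k-j)/4}g_j\Big).
\]
By \eqref{gsum} and the monotonicity of $(\eta_k)$, the sequence $(m_k)$ is bounded and $\sum\eta_km_k<\infty$.

Now consider the bounded odd functions
\[
G_N:=\ell_N\chi_N+\sum_{k<N}(\ell_k-\ell_{k+1})\chi_k .
\]
The slope of $G_N$ is $\ell_0$ on $[0,1]$, it is $\ell_k$ on $[e^{k-1},e^k]$ for $1\le k\le N$, and it is zero beyond $e^N$. So on $[0,\infty)$ the $G_N$ increase to a function $G$, and $F/C\le G\le CF$ by \eqref{potter}. Since $|\ell_k-\ell_{k+1}|\le2\eta_k\ell_k$, Step 2 gives
\[
\ex[G_N(W_\theta^+)]=\ex[G_N(W_\theta^-)]+\ex[G_N(W_\theta)]\le C\,\ex[F(W_\theta^-)]+m_N+2\sum_k\eta_km_k\le C.
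\]
By monotone convergence, $\ex[F(W_\theta^+)]<\infty$. But then
\[
J_1(\tau_1)\le\ex[f^+(x_1+W_\theta)]\le C\big(1+\ex[F(W_\theta^+)]\big)<\infty,
\]
a contradiction. \qed

\subsection{Proof of II}\label{secII}

Fix $y_0>0$ such that $f$ is positive and $C^1$ on $[y_0,\infty)$, with
\begin{equation}\label{y0}
\gamma/2\le\alpha(y)\le2\gamma\ \text{ for }y\ge y_0,\qquad f(y)\le f(y_0)\ \text{ for }y\le y_0.
\end{equation}
Let $m:=n-|A|$, let $x$ be the starting point of the players outside $A$, and write $X=x+W$ for the process of any one of them. Throughout, $\sigma:=\frac12\log t$. Statements about derivatives hold almost everywhere.

\underline{Step 1: The players outside $A$.} Let $s_0$ be large. We call $r:[s_0,\infty)\to(0,\infty)$ a \emph{profile} if $r(s)$ is non-increasing, $s^3r(s)$ is non-decreasing, and
\[
\frac1{s^2}\le r(s)\le\frac1{s\log s},\qquad\int_{s_0}^\infty r(s)\,ds=\infty.
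\]
The profile will be chosen in Step 4. Put $R(s):=\exp(-\int_{s_0}^sr)$ and $\rho:=rR$, so that $\rho$ is a probability density with tail $R$. Define
\begin{equation}\label{Hdef}
H(t,y):=\int_{s_0}^\infty\exp\Big(e^{-s}y-\tfrac12e^{-2s}t\Big)\rho(s)\,ds,\qquad\frac1{c(t)}:=\max_{y\in\mathbb R}\frac{f(y)}{H(t,y)}.
\end{equation}
The maximum exists because $H$ grows exponentially as $y\to\infty$. Let $b(t)$ be the smallest maximizer, and set
\[
z(t):=b(t)/\sqrt t,\qquad\tau^*:=\inf\{t\ge0:X_t\ge b(t)\},\qquad S(t):=\pr(\tau^*>t).
\]
Lemmas \ref{boundary} and \ref{hazard} show that, if $s_0$ is large enough in terms of $f$, $x$ and $n$, then every profile has the following properties.
\begin{enumerate}[label=(\roman*)]
\item The function $b$ is non-decreasing and left-continuous, $b\ge2|x|+1$, and $z(t)^2\ge\frac32\log\big(1/r(\sigma\vee s_0)\big)$ for all $t>0$.
\item For large $t$, we have $z(t)^2\le8\log\sigma$.
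\item The function $\log c$ is Lipschitz, $-c'/c\ge\gamma^2/(8b^2)$, and, as $t\to\infty$,
\[
-2t\,c'(t)/c(t)=\alpha(b(t))+O\big(1/(\sigma\log\sigma)\big).
\]
\item The function $S$ is positive and Lipschitz. The ratio of $-S'/S$ to $-c'/c$ is at most $1/n$, and tends to zero as $t\to\infty$.
\end{enumerate}

The process $H(t,X_t)$ is a positive martingale that dominates $c(t)f(X_t)$. Hence $\ex[c(\tau)f(X_\tau)]\le H(0,x)$ for every strategy $\tau$. By (i), we have $X_{\tau^*}=b(\tau^*)$ on $\{\tau^*<\infty\}$, so the two processes agree at $\tau^*$. By (ii), a Brownian motion with any drift $\lambda>0$ reaches $b$ almost surely. Girsanov's theorem then gives $\ex[e^{\lambda X_{\tau^*}-\lambda^2\tau^*/2};\,\tau^*<\infty]=e^{\lambda x}$. Integrating over $\lambda=e^{-s}$, we find
\begin{equation}\label{opt}
\ex\big[c(\tau^*)f(X_{\tau^*})\big]=H(0,x)=\sup_\tau\ex\big[c(\tau)f(X_\tau)\big]<\infty.
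\end{equation}
Each player outside $A$ will apply the rule $\tau^*$ to his own process.

\underline{Step 2: The players in $A$.} Define
\[
D(t):=\frac{c(t)}{c(0)\,S(t)^{m-1}},\qquad\beta(t):=-\frac{tD'(t)}{D(t)}.
\]
By (iii) and (iv), $D$ is locally Lipschitz and decreases from $1$ to $0$, and $\beta(t)\to\gamma/2$. Moreover $\beta\le-tc'/c$, with equality when $m=1$. Choose weights $p_j>0$, $j\in A$, with sum one, and put $D_j:=D^{p_j}$.

We claim that there is a function $\delta(\cdot)$ with values in $(0,1/2]$, non-increasing for large $t$ and independent of the profile, such that $\delta(t)\sqrt t\to\infty$ and, for each $j\in A$,
\begin{equation}\label{gap}
p_j\beta(t)\le\tfrac12-\delta(t)\ \text{ for all large }t,\qquad\text{or}\qquad p_j\beta(t)\ge\tfrac12+\delta(t)\ \text{ for all large }t.
\end{equation}
In cases (a) and (b), we can choose the weights so that $p_j\gamma\ne1$ for every $j$, and a small constant $\delta$ will do.

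In case (c), the only weight is $1$. For large $y$, the function $\alpha-1$ has constant sign and $\eta:=|\alpha-1|$ is non-increasing. The eventually monotone function $\eta(y)\log y\log\log y$ must increase to infinity, since otherwise $I(f)<\infty$. Consequently
\begin{equation}\label{doubling}
\eta(y^2)\ge\eta(y)/3\ \text{ for large }y,\qquad\text{and}\qquad\frac1{\sigma\log\sigma}=o(\eta(t)).
\end{equation}
By (i) and (ii), $\eta(b(t))\ge\eta(t)$ for large $t$. So by (iii), $-tc'/c-\frac12$ eventually has the sign of $\alpha-1$ and absolute value at least $\delta(t):=\eta(t)/4$. If $\alpha<1$, the first alternative in \eqref{gap} follows from $\beta\le-tc'/c$. If $\alpha>1$, then $n=2$ and $m=1$, and the second alternative holds.

By \eqref{gap} and Lemma \ref{realize}, each $j\in A$ has a stopping time $\tau_j$ with survival function $D_j$ such that, for some $T<\infty$,
\begin{equation}\label{high}
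X^{(j)}_{\tau_j}\ge\delta(\tau_j)\sqrt{\tau_j}/70\ge y_0\qquad\text{on }\{\tau_j>T\}.
\end{equation}
These times are finite. The reward is integrable on $\{\tau_j\le T\}$ by polynomial growth, so $\tau_j\in\mathcal T_j$.

None of the chosen strategies has an atom at a finite time. A player outside $A$ therefore faces the discount function $S^{m-1}\prod_{j\in A}D_j=c/c(0)$. By \eqref{opt}, his strategy is a best response and his payoff is finite. It remains to make the payoffs of the players in $A$ infinite.

\underline{Step 3: A lower bound for their payoffs.} Player $j\in A$ faces the discount function $S^mD/D_j$, and $S^mD=Sc/c(0)$. By \eqref{high},
\[
J_j(\tau_j)\ge-C+\frac{p_j}{c(0)}\int_T^\infty f\big(\delta(t)\sqrt t/70\big)\,c(t)\,S(t)\,\beta(t)\,\frac{dt}t.
\]
Keeping only $s\ge\sigma$ in \eqref{Hdef} shows that $H(t,b(t))\ge e^{-1/2}R(\sigma)$. With (ii), this gives $c(t)\ge e^{-1/2}R(\sigma)/f(\sqrt{8t\log\sigma})$ for large $t$. Hence $J_j(\tau_j)=\infty$ as soon as
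\begin{equation}\label{goal}
\int^\infty\psi(\sigma)R(\sigma)S(e^{2\sigma})\,d\sigma=\infty,\qquad\text{where}\quad\psi(\sigma):=\frac{f\big(\delta(e^{2\sigma})\,e^\sigma/70\big)}{f\big(e^\sigma\sqrt{8\log\sigma}\big)}.
\end{equation}
The function $\psi$ does not depend on the profile, and we may take $s_0$ so large that it is positive and continuous on $[s_0,\infty)$. We claim that
\begin{equation}\label{psi}
\int^\infty\psi(\sigma)\,d\sigma=\infty.
\end{equation}
In cases (a) and (b), this holds because $\psi(\sigma)\ge(\log\sigma)^{-\gamma}/C$ by \eqref{y0}. In case (c), write $\eta_\sigma:=\eta(e^{2\sigma})$. For large $\sigma$, both arguments of $f$ in \eqref{goal} exceed $e^{\sigma/2}$, and $\alpha\le1+9\eta_\sigma$ beyond that point by \eqref{doubling}. Thus
\[
\psi(\sigma)\ge\Big(\frac{\eta_\sigma}{C\sqrt{\log\sigma}}\Big)^{1+9\eta_\sigma}\ge\frac{\eta_\sigma}{C(\log\sigma)^{(1+9\eta_\sigma)/2}}.
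\]
If $\eta_\sigma\log\log\sigma$ is bounded, then $\psi(\sigma)\ge\eta_\sigma/(C\sqrt{\log\sigma})$, and \eqref{psi} follows from $I(f)=\infty$. Otherwise there are arbitrarily large $u$ with $\eta_u\ge1/\log\log u$. For such $u$ we have $\psi\ge(\log u)^{-2}$ on $[u/2,u]$, and \eqref{psi} holds again.

\underline{Step 4: The choice of the profile.} For $u\ge s_0$, let
\[
q(u):=\pr\Big(X_t<x+1\text{ for all }t\le e^{2u},\ \ X_t<\sqrt{3t\log\log\sqrt t}\,\text{ for all }t\ge e^{2u}\Big).
\]
This is positive. Indeed, with $t_0=e^{2u}$, the variable $\sup_{t\ge t_0}\big(X_t-X_{t_0}-\sqrt{3t\log\log\sqrt t}\,\big)$ is finite by the law of the iterated logarithm and is independent of the path up to $t_0$. The first condition in $q(u)$ allows $X_{t_0}$ to be arbitrarily negative with positive probability.

We choose $s_0=u_1<u_1'<u_2<u_2'<\cdots$ recursively, and set
\[
r(s):=s^{-2}\ \text{ on }[u_i,u_i'],\qquad r(s):=\min\Big\{\frac1{(u_i')^2},\ \frac1{s\log s},\ \frac{u_{i+1}}{s^3}\Big\}\ \text{ on }[u_i',u_{i+1}].
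\]
Given $u_i$, we use \eqref{psi} to pick $u_i'$ with $\int_{u_i}^{u_i'}\psi\ge2\log u_i/q(u_i)$. We then pick $u_{i+1}$ with $\int_{u_i'}^{u_{i+1}}r\ge1$, which is possible by monotone convergence. The resulting function $r$ is continuous and is a profile.

Let $\sigma\in[u_i,u_i']$. Since $r(s)\le1/(s\log s)$, we have $R(u_i)\ge1/\log u_i$, and so $R(\sigma)\ge1/(2\log u_i)$. By (i), we have $b\ge x+1$ everywhere and $b(t)\ge\sqrt{3t\log\log\sqrt t}$ on $[e^{2u_i},e^{2u_i'}]$. Hence $S(e^{2\sigma})\ge q(u_i)$. Each interval $[u_i,u_i']$ therefore contributes at least $1$ to the integral in \eqref{goal}. The players in $A$ have infinite payoffs, and so they too are playing best responses. \qed

\subsection{Proof of III}

With $y_0$ as in \eqref{y0}, we have $f^+(y)\le f(\sqrt t)\big(1+(|y|/\sqrt t)^{2\gamma}\big)$ whenever $\sqrt t\ge y_0$. Hence there is $C_0\ge1$ such that, for all large $t$,
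\begin{gather}
\ex\Big[\sup_{u\le2t}f^+(X^{(2)}_u)^2\Big]\le C_0f(\sqrt t)^2,\label{e1}\\
\ex\big[f^+(y+W^{(2)}_u)\big]\ge f(\sqrt t)/C_0\qquad\text{for }y\ge-\sqrt t,\ \ t/2\le u\le2t.\label{e2}
\end{gather}
Since $\Lambda=0$, we also have $L(t):=\sup_{u\le2t}\ex[f^-(X^{(1)}_u)]/f(\sqrt t)\to0$.

\underline{Step 1: The strategies.} We shall choose numbers $g_k\in(0,1]$ with $\sum g_k^2<\infty$ and large times $t_k$, $k\ge1$, each $t_k$ being chosen after $g_k$. Put $t_0:=0$ and $a_k:=g_k/f(\sqrt{t_k})$. We always take the times so large that
\[
t_1\ge2\vee x_1^2\vee(|x_2|+1)^2,\qquad t_{k+1}\ge4t_k,\qquad a_{k+1}\le a_k/2,\qquad L(t_k)\le2^{-k}.
\]
Let $c$ be the continuous function that equals $a_k$ on $[2t_{k-1},t_k]$ and is linear on $[t_k,2t_k]$. Let $\tau_1$ be a function of $2W^{(1)}_{1/2}-W^{(1)}_1$ with survival function $c/a_1$. Since $\tau_1\ge1$, it is a finite stopping time, and it is independent of $(W^{(1)}_t)_{t\ge1}$. Thus $\ex[f^-(X^{(1)}_{\tau_1})]\le a_1^{-1}\sum2^{-k}g_k<\infty$, and $\tau_1\in\mathcal T_1$. By \eqref{e2}, for any $\tau_2$,
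\begin{equation}\label{J1}
J_1(\tau_1)\ge-C+\frac1{2C_0a_1}\sum_kg_k\,\pr(\tau_2>2t_k).
\end{equation}

Write $X:=X^{(2)}$, $Y_t:=c(t)f^+(X_t)$ and $M_k:=\max_{2t_{k-1}\le t\le2t_k}Y_t$. By \eqref{e1}, $\ex[M_k^2]\le C_0g_k^2$. So $Y$ is nonnegative and continuous, tends to zero, and has an integrable supremum. For such a process, with $Y_\infty:=0$ and Snell envelope $Z$, the time $\tau_2:=\inf\{t:Z_t=Y_t\}$ maximizes $\ex[Y_\tau]$; see \cite[Theorem D.12]{KS}. On $\{\tau_2<\infty\}$ we have $Y_{\tau_2}=Z_{\tau_2}>0$, so player 2 stops only where $f>0$. Hence $\tau_2$ is a best response to $\tau_1$, with finite payoff. Finally, comparison with stopping at $t_k$, together with \eqref{e2}, gives
\begin{equation}\label{carrot}
Z_t\ge g_k/C_0\qquad\text{whenever }t\le t_k/2\text{ and }X_t\ge-\sqrt{t_k}.
\end{equation}

\underline{Step 2: The parameters.} Take $g_1:=1$, and take $t_1$ so large that $a_1f(y)<1/C_0$ for $|y|\le|x_2|+1$. For $T\ge1$, the event
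\[
E(T):=\big\{|X_t|\le|x_2|+1\text{ on }[0,1],\ \ X_t\le0\text{ on }[1,T]\big\}
\]
has positive probability. On this event $\tau_2>T$, whatever the later parameters are. This follows from \eqref{carrot} on $[0,1]$, and from $Y=0$ on $[1,T]$.

We add the remaining indices in blocks $j=1,2,\dots$. Let $l$ be the last index chosen so far, and put $\pi:=\pr(E(2t_l))$. Take $N$ so large that $\eps:=1/(\pi N)$ satisfies $4^jC_0^3N\eps^2\le\pi/4$. Set
\[
g_{l+1}=\dots=g_{l+N}:=\eps,\qquad g_{l+N+1}:=2^{-j}.
\]
Choose the corresponding times, the last one so large that $X$ falls below $-\sqrt{t_{l+N+1}}$ before time $2t_{l+N}$ with probability at most $\pi/4$. Since $N\eps^2\le4^{-j}$, we will have $\sum g_k^2<\infty$.

By Chebyshev's inequality, $\max_{l<k\le l+N}M_k\ge2^{-j}/C_0$ has probability at most $\pi/4$. So \eqref{carrot}, applied with $k=l+N+1$, gives $\pr(\tau_2>2t_{l+N})\ge\pi/2$. Each block thus contributes at least $N\eps\pi/2=1/2$ to the sum in \eqref{J1}, and $J_1(\tau_1)=\infty$. \qed

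\subsection{Proof of IV}

If $I(f)=\infty$, we apply II(b) or II(c); the condition on starting points is vacuous for $n=2$. If $\Lambda=0$, we apply III. If $I(f)<\infty$ and $\Lambda>0$, then $\gamma=1$ and $|\alpha-1|$ is eventually non-increasing. In this case \ref{B2} holds with $F=f$ and $\eta=|\alpha-1|$, and Part I applies. \qed

\section{Ramifications and Extensions}\label{ram}

\subsection{Ramifications of Theorem \ref{main}}

\begin{corollary}
Let $n=2$ and $p>0$. Suppose that $f(\cdot)$ is continuous and equals $y\exp(\pm(\log\log|y|)^p)$ for large $|y|$, with a fixed choice of sign. For any starting points, a Nash equilibrium with one finite and one infinite expected payoff exists if, and only if, $p\ge1/2$.
\end{corollary}

\begin{proof}
Here $\alpha(y)-1=\pm p(\log\log y)^{p-1}/\log y$, so \ref{B3} holds with $\gamma=\Lambda=1$. The substitution $u=\log\log y$ turns $I(f)$ into $p\int^\infty u^{p-3/2}\,du$.
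\end{proof}

In the same way, $I(f)<\infty$ for $y(\log\log|y|)^p$ with any real $p$, while $I(f)=\infty$ for $y(\log|y|)^p$ with any $p\ne0$. Part III shows that a condition on negative values is needed even when $f(y)=y$ for all $y\ge0$.

\subsection{$n$--Player Games}

\begin{corollary}
Let $n\ge2$ players start from a common point, and let $f(y)=\operatorname{sgn}(y)|y|^\gamma$ with $\gamma>0$. For a nonempty set $A$ of players, an $A$-equilibrium exists if, and only if, $|A|\ge2$ or $\gamma\ne1$.
\end{corollary}

\begin{proof}
The case $A=\{1,\dots,n\}$ is in \cite[Section 5.3]{GG}. The others follow from Parts I, II(a) and II(b).
\end{proof}

\subsection{Mixed Strategies}

Suppose that each player's filtration is enlarged by a private uniform random variable, independent of everything else. The proof of Part I is unchanged, since the players remain independent and Wald's identities still hold. The equilibria of Parts II and III remain equilibria, because the upper bounds on the payoff of a deviation hold conditionally on the uniform variable. Thus Theorem \ref{main} also holds for mixed strategies.

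\section{Technical results}\label{tech}

We first prove properties (i)--(iv) of Section \ref{secII}, in the notation introduced there. For $s_0\ge4$, every profile satisfies
\begin{equation}\label{rho}
R(s)\ge1/\log s,\qquad0\le-\rho'(s)\le4\rho(s)/s.
\end{equation}

\begin{lemma}\label{boundary}
If $s_0$ is large enough in terms of $f$ and $x$, then (i), (ii) and (iii) hold for every profile.
\end{lemma}

\begin{proof}
Let $M:=y_0+2|x|+1$. We have $0\le H_y/H\le e^{-s_0}$, and $f(y)\le f(M)<f(2M)$ for $y\le M$. So for large $s_0$, every maximizer in \eqref{Hdef} exceeds $M$.

Let $\mu$ be the probability measure proportional to the integrand of $H(t,y)$, and write $\lambda=e^{-s}$. Then
\[
\partial_y\log H=\ex_\mu[\lambda],\qquad\partial_t\log H=-\tfrac12\ex_\mu[\lambda^2],\qquad\partial_t\partial_y\log H=-\tfrac12\operatorname{Cov}_\mu(\lambda,\lambda^2)<0.
\]
By the last inequality, $b$ is non-decreasing. It is left-continuous because $b(t-)$ is a maximizer at time $t$. As $\partial_t\log H$ is bounded, $\log c$ is Lipschitz. At the point $(t,b(t))$, the first-order condition and the envelope formula give
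\begin{equation}\label{foc}
bH_y=\alpha(b)H,\qquad-\frac{c'}c=-\frac{H_t}H\ge\frac12\Big(\frac{H_y}H\Big)^2\ge\frac{\gamma^2}{8b^2}.
\end{equation}
From now on $H=H(t,b(t))$ and $z=z(t)$. With $w:=e^{\sigma-s}$ and $K(s):=e^{zw-w^2/2}$, we have
\begin{equation}\label{foc2}
H=\int K\rho\,ds,\qquad\int zwK\rho\,ds=\alpha(b)H.
\end{equation}

\emph{The lower bound on $z$.} Let $\bar\sigma:=\sigma\vee s_0$. For $s\ge\bar\sigma$ we have $w\le1$, so $H\ge e^{-1/2}R(\bar\sigma)$. By \eqref{rho}, $\rho(s)\le(1+w)\rho(\bar\sigma)$ for all $s\ge s_0$. Hence \eqref{foc2} gives
\[
\frac\gamma2e^{-1/2}R(\bar\sigma)\le\rho(\bar\sigma)\,z\int_0^\infty(1+w)e^{zw-w^2/2}\,dw\le C\rho(\bar\sigma)\,e^{3z^2/5},
\]
with an absolute constant $C$. So $z^2\ge\frac53\log(1/r(\bar\sigma))-C'$, where $C'$ depends only on $\gamma$. Since $r\le1/s_0$, this completes the proof of (i) for large $s_0$. In particular, $z^2\ge\log\bar\sigma$.

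\emph{The upper bound on $z$.} By \eqref{foc2} and Markov's inequality, $\mu(zw\le4\gamma)\ge1/2$, and hence $H\le2e^{4\gamma}$. Suppose that $t$ is large and $z\ge z_1:=\sqrt{8\log\sigma}$. The values of $s$ with $w\in[z_1,z_1+1]$ form a subinterval of $[s_0,\sigma]$ of length at least $1/(2z_1)$. On it, $K\ge e^{-1/2}\sigma^4$ and $\rho\ge\sigma^{-2}/\log\sigma$. This contradicts the bound on $H$, and proves (ii).

\emph{The decay of $c$.} Since $K'=-(zw-w^2)K$, we obtain from \eqref{foc} and \eqref{foc2} that
\[
\Big(\alpha(b)+\frac{2tc'}c\Big)H=-\int_{s_0}^\infty K'\rho\,ds.
\]
Let $s_1$ be the point at which $w=z/20$. For large $t$, it lies in $(\sigma/2,\sigma)$. We integrate by parts, using the primitive $K$ to the left of $s_1$ and $K-1$ to the right. The right-hand side becomes
\[
K(s_0)\rho(s_0)+\int_{s_0}^{\sigma/2}K\rho'\,ds+\int_{\sigma/2}^{s_1}K\rho'\,ds-\rho(s_1)+\int_{s_1}^\infty(K-1)\rho'\,ds.
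\]
We show that each of the five terms is $O(H/(\sigma\log\sigma))$.

For $s\ge s_1$, (ii) gives $1\le K\le e^{z^2/20}\le\sigma^{2/5}$. Thus $H\ge R(s_1)\ge1/\log\sigma$, and $\rho(s_1)\le r(s_1)H\le CH/(\sigma\log\sigma)$. On the same range, $0\le K-1\le zwK$ and $|\rho'|\le8\rho(s_1)/\sigma$, while $\int_{s_1}^\infty zw\,ds=z^2/20$. So the fifth term is $o(\rho(s_1))$.

On $[\sigma/2,s_1]$ we have $|\rho'|\le8\rho/\sigma$ and $1\le20zw/z^2$. By \eqref{foc2}, the third term is at most $160\,\alpha(b)H/(\sigma z^2)$ in absolute value, and $z^2\ge\log\sigma$.

On $[s_0,\sigma/2]$ we have $w\ge e^{\sigma/2}\ge4z$, and so $K\le\exp(-e^\sigma/4)$. Since $\int|\rho'|=\rho(s_0)\le1$, the first two terms are negligible. This proves (iii).
\end{proof}

The next proof uses a standard comparison of conditioned processes; see Roberts \cite{Rob}. We include the short argument.

\begin{lemma}\label{hazard}
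If $s_0$ is large enough in terms of $f$, $x$ and $n$, then (iv) holds for every profile.
\end{lemma}

\begin{proof}
Since $b\ge x+1$, we have $S>0$ and $S(0+)=1$. Fix $t>0$, and let $T$ be the hitting time of the constant level $b(t)$ by $X$. We claim that the law of $X_t$ given $\tau^*>t$ is stochastically smaller than its law given $T>t$.

Impose the constraints $X_u\le b(u)-\eps$ and $X_u\le b(t)-\eps$, respectively, at finitely many times $u\le t$. The ratio of the first resulting subprobability density to the second is non-increasing. Indeed, this property is preserved by Gaussian convolution, whose kernel is totally positive, and by truncating the first density at a lower level than the second. This gives the stochastic order for the discrete constraints. Now refine the times dyadically, using the left-continuity of $b$. Then let $\eps\downarrow0$, using that the lower semicontinuous function $b-X$ attains its minimum on $[0,t]$. The claim follows.

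After time $t$, the boundary is at least $b(t)$. The probability of reaching this level within time $h$ increases with $X_t$. Therefore
\[
\pr(\tau^*\le t+h\mid\tau^*>t)\le\pr(T\le t+h\mid T>t).
\]
By (i), the distance $d:=b(t)-x$ satisfies $d\ge1$ and $b(t)/2\le d\le3b(t)/2$. As $z^2\ge\log s_0$, we have $\pr(T>t)\ge1/2$. The density $d(2\pi u^3)^{-1/2}e^{-d^2/2u}$ of $T$ is bounded by an absolute constant, so $S$ is Lipschitz. Letting $h\downarrow0$ and using \eqref{foc}, we obtain
\[
-\frac{S'}S\le\frac{Cze^{-z^2/8}}t=\frac{Cz^3e^{-z^2/8}}{b^2}\le\frac{8C}{\gamma^2}\,z^3e^{-z^2/8}\Big(-\frac{c'}c\Big),
\]
with an absolute constant $C$. Since $z^2\ge\log(\sigma\vee s_0)$, this proves (iv).
\end{proof}

For the last lemma we need the following result, which combines Theorems 2.3, 2.5 and 8.1 of \cite{EJ} (numbered as in the arXiv version).

\begin{theorem}[Ekstr\"om \& Janson]\label{EJthm}
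Let $D:[0,\infty)\to[0,1]$ be continuous and non-increasing, with $D(0)=1$. For a standard Brownian motion $W$, define
\[
v(t,y):=\inf_\nu\ex\Big[D(t-\nu)\mathbf 1_{\{\nu<t\}}+\mathbf 1_{\{\nu=t,\ y+W_t\ge0\}}\Big]\le D(t),
\]
where $\nu$ ranges over stopping times with values in $[0,t]$. Then $\{v=D\}=\{(t,y):y\ge\hat b(t)\}$ for a lower semicontinuous function $\hat b$ with values in $[-\infty,\infty]$. The time $\tau:=\inf\{t>0:W_t\ge\hat b(t)\}$ satisfies $\pr(\tau>t)=D(t)$ for all $t$, and $W_\tau=\hat b(\tau)$ almost surely on $\{\tau<\infty\}$.
\end{theorem}

The hitting time of a fixed level has tail exponent $1/2$. The lemma says that a deviation of size $\delta$ from this exponent, in either direction, allows one to stop at a height of order $\delta\sqrt t$.

\begin{lemma}\label{realize}
Let $D$ be positive, non-increasing and locally Lipschitz on $[0,\infty)$, with $D(0)=1$. Let $T>0$, and let $\delta:[T,\infty)\to(0,1/2]$ be non-increasing with $\delta(t)\sqrt t\to\infty$. Suppose that one of the inequalities
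\[
\text{(a)}\quad-\frac{tD'(t)}{D(t)}\le\frac12-\delta(t),\qquad\qquad\text{(b)}\quad-\frac{tD'(t)}{D(t)}\ge\frac12+\delta(t)
\]
holds for almost every $t\ge T$. Then there are a stopping time $\tau$ with survival function $D$ and a number $T'$ such that $W_\tau\ge\delta(\tau)\sqrt\tau/60$ almost surely on $\{T'<\tau<\infty\}$.
\end{lemma}

\begin{proof}
Fix a large $t$ and write $\delta=\delta(t)$. We show that $\hat b(t)\ge\delta\sqrt t/60$ in case (a), and that $\hat b(t)\le-\delta\sqrt t/4$ in case (b). The lemma then follows from Theorem \ref{EJthm}, applied to $W$ in the first case and to $-W$ in the second.

\emph{Case (a).} Here $D(u)/D(t)\le(t/u)^{1/2-\delta}$ for $T\le u\le t$, and $D(u)/D(t)\le C\sqrt t$ for $u\le T$. Put $d:=\delta/60$ and
\[
\xi:=\inf\{s\ge0:W_{ts}/\sqrt t\ge d-2ds\}.
\]
The density of $\xi$ is $e^{2d^2(1-s)}p(s)$, where $p(s):=d(2\pi s^3)^{-1/2}e^{-d^2/2s}$. On $\{\xi>1\}$ we have $d\sqrt t+W_t<0$. So the choice $\nu=t(\xi\wedge1)$ gives
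\[
\frac{v(t,d\sqrt t)}{D(t)}\le e^{2d^2}\bigg(\int_0^1(1-s)^{\delta-1/2}p(s)\,ds+C\sqrt t\int_{1-T/t}^1p(s)\,ds\bigg).
\]
Decomposing the density of $W_1$ at $d$ according to the first visit to $d$ shows that $\int_0^1(1-s)^{-1/2}p(s)\,ds=e^{-d^2/2}\le1$. On $[1/2,1]$ we have $d/3\le p\le2d$ and $1-(1-s)^\delta\ge\delta/2$. Hence the first integral is at most $1-d\delta/12=1-5d^2$. The second term is at most $2CTd/\sqrt t$, which is less than $d^2$ for large $t$. Therefore $v(t,d\sqrt t)/D(t)\le e^{2d^2}(1-4d^2)<1$, and so $\hat b(t)>d\sqrt t$.

\emph{Case (b).} Here
\begin{equation}\label{Dlow}
D(u)/D(t)\ge(t/u)^{1/2+\delta}\ \text{ for }T\le u\le t,\qquad D(u)/D(t)\ge\sqrt{t/T}\ \text{ for }0\le u\le T.
\end{equation}
Put $\eps:=4\sqrt{T/t}$, so that $\eps\le\delta/2$ for large $t$. Define
\[
U_0:=\eps^{-1}\mathbf 1_{[0,4\sqrt T]}-\tfrac\delta2\mathbf 1_{[0,\infty)},\qquad U(u,y):=\ex[U_0(y+W_u)].
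\]
Let $\Phi$ and $\phi$ be the standard normal distribution function and density. With $a=\sqrt{t/u}$, we have
\[
U(u,\zeta\sqrt u)=G(a,\zeta):=\frac{\Phi(\zeta)-\Phi(\zeta-\eps a)}\eps-\frac\delta2\,\Phi(\zeta).
\]
Differentiation shows that $G(1,\cdot)$ attains its maximum $M$ at
\[
\zeta_*=\eps/2+\eps^{-1}\log(1-\eps\delta/2)\le-\delta/4.
\]
Moreover $M\ge G(1,0)\ge\phi(\eps)-\delta/4$. Since $\eps\le\delta/2\le1/4$, this implies both $M\ge1/4$ and $M\ge(1-\delta)\phi(0)\ge\phi(0)/(1+2\delta)$. As $\partial_aG\le\phi(0)$, Bernoulli's inequality gives
\[
G(a,\zeta)\le M\big(1+(1+2\delta)(a-1)\big)\le Ma^{1+2\delta},\qquad a\ge1.
\]
We also have $U\le1/\eps\le M\sqrt{t/T}$. In view of \eqref{Dlow}, these bounds show that
\[
U(u,\cdot)\le M\,\frac{D(u)}{D(t)}\ \text{ for }0<u\le t,\qquad U_0\le\frac M{D(t)}\,\mathbf 1_{[0,\infty)}.
\]
Optional stopping of the bounded martingale $U(t-s,y+W_s)$, $0\le s\le t$, now yields $U(t,y)\le Mv(t,y)/D(t)$. At $y=\zeta_*\sqrt t$, this says that $v(t,y)\ge D(t)$. Hence $\hat b(t)\le\zeta_*\sqrt t\le-\delta\sqrt t/4$.
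\end{proof}

\section{Future research}\label{future}

For two players and rewards satisfying \ref{B3}, Theorem \ref{main} settles when finite and infinite payoffs can coexist. Three questions remain.

The first concerns a single infinite payoff among $n\ge3$ players. For odd rewards satisfying \ref{B3}, Parts I and II leave out the case in which $\alpha(y)$ decreases to $1$ and $I(f)=\infty$. Our construction then needs the hazard rate of $S$, in logarithmic time, to be small compared with $\alpha-1$. We do not know whether the same integral decides this case. Likewise, we have proved Part III only for two players.

The second is whether, in Part II, the players outside $A$ may start from different points. They would then face different discount functions, which would have to be designed together.

The third is to find a criterion for oscillating rewards. Part I allows oscillation within the bounds of \ref{B2}, but the constructions use \ref{B3}.

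\end{document}
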